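# A Sharp Speed Limit for Feedback Preparation of Monitored Ising-Coupled Qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ qubits that start maximally mixed, are monitored along the $z$-axis with unit strength and efficiency, and interact through Ising couplings of order $1/N$. We prove that the optimal fidelity with a prescribed product eigenstate at time $\frac14\log N+s$ converges to $\exp(-e^{-4s}/4)$. The upper bound covers all single-qubit feedback Hamiltonians, even if the controller reads every record and tunes the couplings within the mean-field scale. Decentralized controls of unrestricted amplitude approach it. We also find the optimal error exponent at times $c\log N$ with $\frac14<c<\frac12$. For equal couplings, we determine the optimal fidelity at every time up to a factor independent of $N$.

## I. Introduction

Measurement and feedback can drive a mixed quantum state to a pure target. For a large register, one needs to know how long it takes until all qubits are correct at once, and whether their interaction can shorten this time.

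Chalal, Amini, Amini and Laurière [1] study $N$ qubits monitored along $z$, controlled along $x$, and coupled by the Hamiltonian $\frac1N\sum_{l<j}\sigma_{z,l}\sigma_{z,j}$. Their stabilization theorem concerns exponential convergence of the mean-field filter to an eigenstate. It gives no optimal rate and no preparation time for the $N$-body system. We determine the best preparation time that any feedback can achieve in this model, starting from the maximally mixed state.

For one qubit, the protocol of Jacobs [2] reaches at time $T$ the fidelity

$$f(T):=\tfrac12\big(1+\sqrt{1-e^{-4T}}\big),$$

and Wiseman and Bouten [3] proved that it maximizes the mean purity. For registers, Combes et al. [4] bound the speed-up of unbiased-basis protocols by a factor $2N$. Liu et al. [5] obtain sharp limits for a single monitored observable in any finite dimension. These bounds do not use the structure of the Hamiltonian. No bound of that kind can force a time growing with $N$, because collective unitaries prepare the register in constant time (Remark 3).

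Propagation of chaos does use this structure. It was established by Kolokoltsov [6] and extended to mixed states by Guo [7]; see [8] for fluctuations. The estimates of [6], [7] control a fixed number of particles over a fixed horizon. Preparation involves all particles and a horizon of order $\log N$. Moreover, the relevant error per qubit is of order $1/N$, which is below the accuracy of those estimates.

Our main result, Theorem 1, is that the optimal fidelity equals $f(T)^N+o(1)$, uniformly in $T$. The time needed to reach a fixed fidelity $p\in(0,1)$ is therefore

$$\tfrac14\log N-\tfrac14\log\big(4\log(1/p)\big)+o(1).$$

Mean-field Ising interactions and centralized feedback cannot improve even the constant term. No smallness of the coupling constant is needed. For the model of [1], Theorem 2 also places the optimal fidelity between $f(T)^N$ and $\sqrt2\,e^Tf(T)^N$ for all $N$ and $T$.

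The proof follows the entanglement between each qubit and a purifying reference. At the critical time the mean concurrence is of order $N^{-1/2}$, which is large enough to be detected by $N$ Bell tests. We show that the total score of these tests obeys the same central limit theorem under every strategy. A purified register cannot reproduce this law.

Several ingredients come from earlier work. The control-independent decay of concurrence without interaction appears in [5], [9]. We use Pickl's counting functional [10], brought to filtering in [6], and purification as in [7]. Theorem 2 adapts the stochastic Hartree representation of Carusotto, Castin and Dalibard [11]. The matching protocol combines [2] with Hadamard decoupling [12].

*Organization.* Sections II and III set up the control problem. Section IV compares the $N$-body filter with one-body filters and proves the central limit theorem. Section V proves the two theorems, and Section VI lists what remains open.

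## II. Notations

We write $[N]=\{1,\dots,N\}$ and $Z=\sigma_z$. The eigenprojections of $Z$ are $\rho_e,\rho_g$. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$, and $\lambda_{\max}$ is the largest eigenvalue. The adjugate of $A$ is $\operatorname{adj}A$.

Let $\mathcal M=\mathcal M_2(\mathbb C)$ with inner product $\langle A,A'\rangle=\operatorname{tr}(A^\dagger A')$. This is the Hilbert space of a qubit together with a reference qubit. We identify $\mathcal M^{\otimes N}$ with the $2^N\times2^N$ matrices. Operators on the qubits act on it by left multiplication, and a subscript $l$ indicates the factor acted on.

Throughout, $J\ge1$ is fixed and $C$ denotes a constant depending only on $J$.

## III. Quantum Filtering Formalism

### A. Filtering equation

Under a reference probability $\mathbb Q$, the records $Y^1,\dots,Y^N$ are independent Brownian motions. A *strategy* is a Hamiltonian

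$$H_t=\sum_lh_l(t)+\frac1N\sum_{l<j}J_{lj}(t)Z_lZ_j,\qquad |J_{lj}(t)|\le J,\tag{1}$$

whose coefficients are progressively measurable with respect to all the records. The $J_{lj}$ are real, with $J_{jl}=J_{lj}$ and $J_{ll}=0$. Each $h_l$ is a bounded, traceless, Hermitian single-qubit process. Its bound may depend on $N$ and on the strategy.

We use the standard linear form of the filter [13]:

$$dX_t=\Big(-\mathrm iH_t-\frac N2\Big)X_t\,dt+\sum_lZ_lX_t\,dY^l_t,\qquad X_0=2^{-N/2}\mathbf 1.\tag{2}$$

Both $X_t$ and $X_t^{-1}$ have moments of all orders, and $X_t^\dagger X_t$ is a $\mathbb Q$-martingale. The physical law $\mathbb P$, with expectation $\mathbb E$, has density $\|X_t\|_2^2$ at time $t$. Put

$$\Psi_t=X_t/\|X_t\|_2,\qquad\langle O\rangle=\langle\Psi_t,O\Psi_t\rangle,\qquad D_l=Z_l-\langle Z_l\rangle .$$

Under $\mathbb P$, the processes $W^l=Y^l-2\int\langle Z_l\rangle dt$ are independent Brownian motions. The conditional state $\rho_t=\Psi_t\Psi_t^\dagger$ starts at $2^{-N}\mathbf 1$ and solves

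$$d\rho=-\mathrm i[H,\rho]\,dt+\sum_l(Z_l\rho Z_l-\rho)\,dt+\sum_l\{D_l,\rho\}\,dW^l.\tag{3}$$

Its purification $|\Psi_t\rangle\langle\Psi_t|$, an operator on $\mathcal M^{\otimes N}$, also solves (3). The model of [1] is the case $J_{lj}=1$ for $l\ne j$ and $h_l=\alpha_l\sigma_x$.

### B. Optimal control

Fix a target $\rho^\star$ that is a tensor product of copies of $\rho_e$ and $\rho_g$. Call a strategy *decentralized* if it belongs to the model of [1] and each $\alpha_l$ depends only on $Y^l$. Define

$$F_N(T)=\sup_{\text{decentralized}}\mathbb E\operatorname{tr}(\rho_T\rho^\star),\qquad \Lambda_N(T)=\sup_{\text{all strategies}}\mathbb E\,\lambda_{\max}(\rho_T).$$

The value $\Lambda_N$ bounds the fidelity with any pure state, including an entangled state chosen after the records are seen. In particular $F_N\le\Lambda_N$. We have

$$\lambda_{\max}(\rho_T)=\|\Psi_T\|^2,\qquad \mathbb E\,\lambda_{\max}(\rho_T)=\mathbb E_{\mathbb Q}\|X_T\|^2.\tag{4}$$

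By convexity, $\|X_t^\dagger X_t\|$ is a $\mathbb Q$-submartingale. Hence $\lambda_{\max}(\rho_t)$ is a $\mathbb P$-submartingale and $\Lambda_N$ is nondecreasing.

## IV. N-Body and One-Body Dynamics

Fix any strategy, and set

$$\bar h_l=h_l+\frac1N\sum_jJ_{lj}\langle Z_j\rangle Z_l,\qquad V_l=\frac1N\sum_jJ_{lj}D_j,\qquad H'=\frac12\sum_lD_lV_l.$$

Then $H=\sum_l\bar h_l+H'$ up to a real scalar. The operator $V_l$ is the fluctuation of the field felt by qubit $l$. It commutes with every operator on the $l$-th factor.

### A. Fluctuations of the field

The interaction couples the very observables that are measured. As a result, the measurement limits the correlations that the interaction builds.

**Lemma 1.** *For all $l\in[N]$ and $T\ge0$,*

$$\mathbb E\int_0^T\|V_l\Psi_t\|_2^2\,dt\le J^2(1+2J)\,\frac TN.$$

*Proof.* Let $\omega$ be the partial trace of $|\Psi\rangle\langle\Psi|$ onto the $l$-th copy of $\mathcal M$. For $j\ne l$, let $\Gamma_{lj}$ be the same partial trace of $D_j|\Psi\rangle\langle\Psi|$; it is Hermitian. By (3),

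$$d\omega=\Big(-\mathrm i[\bar h_l,\omega]+Z\omega Z-\omega-\frac{\mathrm i}N\sum_{j\ne l}J_{lj}[Z,\Gamma_{lj}]\Big)dt+\{D_l,\omega\}dW^l+2\sum_{j\ne l}\Gamma_{lj}\,dW^j.$$

We compute the drift of $\operatorname{tr}\omega^2$. The term $\bar h_l$ contributes nothing. Since $Z\omega Z-\omega=D_l\omega D_l-\frac12\{D_l^2,\omega\}$, the measurement of qubit $l$ contributes $4\operatorname{tr}(D_l\omega D_l\omega)\ge0$. The remaining terms contribute at least

$$\sum_{j\ne l}\Big(4\|\Gamma_{lj}\|_2^2-\frac{4J}N\|\Gamma_{lj}\|_2\Big)\ge2\sum_{j\ne l}\|\Gamma_{lj}\|_2^2-\frac{2J^2}N.$$

The purity $\operatorname{tr}\omega^2$ starts at $1$ and never exceeds $1$. Therefore

$$\mathbb E\int_0^T\sum_{j\ne l}\|\Gamma_{lj}\|_2^2\,dt\le J^2T/N.$$

For $j\ne l$ we have $|\langle D_lD_j\rangle|=|\operatorname{tr}(Z\Gamma_{lj})|\le2\|\Gamma_{lj}\|_2$. Thus $\mu_t=(\sum_{l\ne j}\langle D_lD_j\rangle^2)^{1/2}$ satisfies $\mathbb E\int_0^T\mu_t^2dt\le4J^2T$, and so $\mathbb E\int_0^T\mu_t\,dt\le2JT$.

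The covariance matrix $(\langle D_lD_j\rangle)_{l,j}$ has norm at most $1+\mu_t$. Hence $\|V_l\Psi_t\|_2^2\le J^2(1+\mu_t)/N$, and integration finishes the proof. ∎

### B. One-body filters

Using the same records, define $2\times2$ matrices by

$$dA_l=\big(-\mathrm i\bar h_l-\tfrac12\big)A_l\,dt+ZA_l\,dY^l,\qquad A_l(0)=\mathbf 1/\sqrt2.\tag{5}$$

Itô's formula gives $\det A_l(t)=e^{-2t}/2>0$.

For a matrix $A$ with $\det A>0$, let $p(A)$ be the orthogonal projection of $\mathcal M$ onto $\mathbb CA$, and let $q=\mathbf 1-p$. Let $U\in SU(2)$ be the unitary polar factor of $A$, and put

$$S(A)=|U\rangle\langle U|-\mathbf 1.$$

Since $\|U\|_2^2=2$, the observable $S$ has eigenvalues $\pm1$. It tests for the Bell state $U/\sqrt2$. A singular value decomposition shows that

$$U=\frac{A+(\operatorname{adj}A)^\dagger}{\sqrt{\|A\|_2^2+2\det A}},\qquad S(A)A=(\operatorname{adj}A)^\dagger.\tag{6}$$

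For a linear combination $O$ of $\mathbf 1$, $q$ and $S$, define

$$O_y(A)=e^{yZ}\,O(e^{yZ}A)\,e^{yZ},\qquad\mathcal GO=\tfrac12\partial_y^2O_y\big|_{y=0}-2O.$$

We write $p_l,q_l,S_l$ for these operators evaluated at $A_l(t)$.

**Lemma 2.** *Let each $O_l$ be a linear combination of $\mathbf 1,q_l,S_l$ with deterministic coefficients that are $C^1$ in time. Let $\mathbf O=\bigotimes_lO_l$. Then, in integrated form,*

$$\frac d{dt}\mathbb E\langle\mathbf O\rangle=\sum_l\mathbb E\Big\langle\big((\partial_t+\mathcal G)O_l\big)\otimes\bigotimes_{j\ne l}O_j\Big\rangle+\mathbb E\big\langle\mathrm i[H',\mathbf O]\big\rangle.\tag{7}$$

*Proof.* In Stratonovich form, (5) reads $dA=(-\mathrm i\bar h-1)A\,dt+ZA\circ dY$. The operator-valued function $A\mapsto A^\dagger O(A)A$ is invariant under $A\mapsto uA$ for $u\in SU(2)$, and is homogeneous of degree two. Its $\mathbb Q$-drift along (5) is therefore $A^\dagger((\partial_t+\mathcal G)O)A$. Its martingale part is driven by $Y^l$ alone.

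Let $\mathbf A=\bigotimes_lA_l$. The process $\tilde X=\mathbf A^{-1}X$ has finite variation, with $d\tilde X=-\mathrm i\mathbf A^{-1}(H-\sum_l\bar h_l)X\,dt$. Apply the product rule to

$$\langle X,\mathbf OX\rangle=\Big\langle\tilde X,\bigotimes_l(A_l^\dagger O_lA_l)\,\tilde X\Big\rangle,$$

noting that different factors have zero covariation.

By (6), $S$ extends smoothly to a neighborhood of the compact set $\{\|A\|_2=1,\ \det A\ge0\}$, and so does $q$. The first two $y$-derivatives of $O_y$ at $0$ are thus bounded, and the stochastic integrals are martingales. Taking $\mathbb Q$-expectations gives (7). ∎

**Lemma 3.** *We have $\mathcal G\mathbf 1=0$, and:*

1. *$\mathcal Gq\le0$;*
2. *$R:=\mathcal GS+2S$ satisfies $R=qRq$ and $\|R\|\le C$;*
3. *$p[Z,S]p=0$.*

*Proof.* The identity $\mathcal G\mathbf 1=0$ follows from $Z^2=\mathbf 1$.

1. For $\xi\in\mathcal M$ we have $\langle\xi,p_y\xi\rangle=|a(y)|^2/n(y)$, where $a=\langle A,e^{2yZ}\xi\rangle$ and $n=\langle A,e^{2yZ}A\rangle$. Here $a''=4a$ and $n''=4n$. The function $|a|^2/n$ is convex and homogeneous of degree one in $(a,n)$, so $(|a|^2/n)''\ge4|a|^2/n$. Thus $\mathcal Gp\ge0$.

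2. By (6), $S_y(A)A=e^{yZ}(\operatorname{adj}(e^{yZ}A))^\dagger=(\operatorname{adj}A)^\dagger$ does not depend on $y$. The Hermitian operator $R=\frac12\partial_y^2S_y|_{y=0}$ therefore annihilates $A$. Its boundedness was shown in the proof of Lemma 2.

3. By (6), $\langle SA,ZA\rangle=\operatorname{tr}((\operatorname{adj}A)ZA)=\det A\cdot\operatorname{tr}Z=0$. ∎

**Lemma 4.** *For all $l\in[N]$ and $t\le T$, we have $\mathbb E\|q_l\Psi_t\|_2^2\le CT^2/N$.*

*Proof.* Let $b(t)=\mathbb E\langle q_l\rangle$, so that $b(0)=0$. Since $[H',q_l]=V_l[Z_l,q_l]$, Lemmas 2 and 3 give

$$b'\le2\,\mathbb E\big[\|V_l\Psi\|_2\|q_l\Psi\|_2\big].$$

By Cauchy–Schwarz and Lemma 1, $b^*=\sup_{t\le T}b(t)$ satisfies $b^*\le2\sqrt{Tb^*}\sqrt{CT/N}$. ∎

### C. The Bell score

At time $T$, consider the observable

$$\Sigma=N^{-1/2}\sum_lS_l.$$

For comparison, let $\Sigma^0$ be $N^{-1/2}$ times a sum of $N$ independent signs of mean $e^{-2T}$.

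**Proposition 1.** *For every strategy, every $N$, every $T\ge0$ and every $\theta\in\mathbb R$,*

$$\big|\mathbb E\langle e^{\mathrm i\theta\Sigma}\rangle-\mathbb E\,e^{\mathrm i\theta\Sigma^0}\big|\le C\,\frac{(1+|\theta|)^3(1+T)^3}{\sqrt N}.\tag{8}$$

*Proof.* Put $\eta=\theta/\sqrt N$. We may assume $|\eta|\le1$, since otherwise (8) is trivial. Apply Lemma 2 to

$$O_l=\cos\eta+\mathrm i\,e^{-2(T-t)}\sin\eta\;S_l.$$

We can write $O_l=r_tu_l$, where $u_l=e^{\mathrm i\eta_tS_l}$, $0<r_t\le1$ and $|\eta_t|\le|\eta|$.

At time $T$ we have $\mathbf O=e^{\mathrm i\theta\Sigma}$. At time $0$ we have $S_l\Psi_0=\Psi_0$, so

$$\langle\mathbf O\rangle=(\cos\eta+\mathrm ie^{-2T}\sin\eta)^N=\mathbb E\,e^{\mathrm i\theta\Sigma^0}.$$

It remains to integrate the two terms of (7).

*One-body term.* We have $(\partial_t+\mathcal G)O_l=\mathrm ie^{-2(T-t)}\sin\eta\;q_lR_lq_l$, and $\|O_j\|\le1$. By Lemma 4, the total contribution is at most

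$$C|\eta|\sum_l\int_0^T\mathbb E\langle q_l\rangle\,dt\le C|\theta|T^3/\sqrt N.$$

*Interaction term.* Set $\mathbf u=\bigotimes_lu_l$, $\Psi'=\mathbf u^\dagger\Psi$ and

$$\Delta_l=u_l^\dagger Z_lu_l-Z_l=\sin^2\eta_t\,(S_lZ_lS_l-Z_l)+\mathrm i\sin\eta_t\cos\eta_t\,[Z_l,S_l].$$

Since $\|u_l-\mathbf 1\|\le|\eta|$, we have $\|\Delta_l\|\le2|\eta|$. Part 3 of Lemma 3 gives the stronger bound $\|p_l\Delta_lp_l\|\le2\eta^2$. Moreover,

$$\langle[H',\mathbf u]\rangle=\langle\Psi',(\mathbf u^\dagger H'\mathbf u-H')\Psi\rangle=\sum_l\langle\Psi',\Delta_lV_l'\Psi\rangle,$$

where $V_l'=V_l+\frac1{2N}\sum_jJ_{lj}\Delta_j$. This operator is Hermitian and commutes with operators on the $l$-th factor. Put

$$x_l=\|q_l\Psi\|_2+|\eta|,\qquad y_l=\|V_l\Psi\|_2+3J|\eta|.$$

Then $\|q_l\Psi'\|_2=\|q_lu_l^\dagger\Psi\|_2\le x_l$. Also $\|V_l'-V_l\|\le J|\eta|$ and $\|\mathbf uV_l\mathbf u^\dagger-V_l\|\le2J|\eta|$. Hence both $\|V_l'\Psi\|_2$ and $\|V_l'\Psi'\|_2$ are at most $y_l$.

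Split $\Delta_l=p_l\Delta_lp_l+q_l\Delta_l+p_l\Delta_lq_l$, and in the last term move $V_l'$ onto $\Psi'$. This gives

$$|\langle\Psi',\Delta_lV_l'\Psi\rangle|\le2\eta^2y_l+4|\eta|x_ly_l\le6|\eta|x_ly_l.$$

By Lemmas 4 and 1,

$$\mathbb E\int_0^Tx_l^2\,dt\le\frac{CT(T^2+\theta^2)}N,\qquad\mathbb E\int_0^Ty_l^2\,dt\le\frac{CT(1+\theta^2)}N.$$

Cauchy–Schwarz and summation over $l$ bound the interaction term by $C(1+|\theta|)^3(1+T)^2/\sqrt N$. ∎

The register is pure exactly when the matrix $\Psi$ has rank one. Such matrices cannot have a high score.

**Lemma 5.** *If $\Phi\in\mathcal M^{\otimes N}$ has rank one and $\|\Phi\|_2=1$, then $\langle\Phi,e^{\beta\Sigma}\Phi\rangle\le e^{\beta^2/2}$ for all $\beta\ge0$. Consequently, for every $X\in\mathcal M^{\otimes N}$,*

$$\|X\|^2\le e^{\beta^2/2}\langle X,e^{-\beta\Sigma}X\rangle.\tag{9}$$

*Proof.* With $\varepsilon=\tanh(\beta/\sqrt N)$,

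$$e^{\beta\Sigma}=\cosh^N(\beta/\sqrt N)\bigotimes_l\big((1-\varepsilon)\mathbf 1+\varepsilon|U_l\rangle\langle U_l|\big).$$

The prefactor is at most $e^{\beta^2/2}$. The tensor product is a convex combination of the operators $|U_I\rangle\langle U_I|$, where $I\subset[N]$ and $U_I=\bigotimes_{l\in I}U_l$. The partial trace over the qubits in $I$ contracts the trace norm, so each of these operators has expectation

$$\|\operatorname{tr}_I(U_I^\dagger\Phi)\|_2^2\le\|\operatorname{tr}_I(U_I^\dagger\Phi)\|_1^2\le\|\Phi\|_1^2=1.$$

Finally, $\|X\|=\max_\Phi|\langle e^{\beta\Sigma/2}\Phi,e^{-\beta\Sigma/2}X\rangle|$ over such $\Phi$, and Cauchy–Schwarz gives (9). ∎

## V. Speed Limit for State Preparation

### A. A decentralized protocol

**Proposition 2.** *For all $N\ge1$ and $T\ge0$, we have $F_N(T)\ge f(T)^N$.*

*Proof.* The case $T=0$ is clear. Fix $0<T'<T$, and first allow instantaneous rotations about the $x$-axis.

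Divide $[0,T']$ into $n$ steps of length $\tau$. Divide each step into $M\ge N$ equal pieces, where $M$ is a power of two. Assign to agent $l$ the $l$-th row of a Hadamard matrix of order $M$, viewed as a sign $s_l(t)$. Agent $l$ applies $\sigma_x$ before and after each piece on which $s_l=-1$. This replaces $Z_l$ by $s_lZ_l$.

All the resulting operators commute, and $\int s_ls_j\,dt=0$ over a step for $l\ne j$. The interaction therefore cancels exactly. Up to a phase, the propagator of (2) over a step is $\bigotimes_le^{-\tau+G_lZ}$, where $G_l=\int s_l\,dY^l$.

The unnormalized one-qubit states are thus independent under $\mathbb Q$, and their Bloch vectors lie in the $yz$-plane. After each step, each agent rotates its vector onto the $y$-axis. After the last step, it rotates the vector toward its target instead.

One step multiplies the determinant of a one-qubit state by $e^{-4\tau}$ and its trace by $e^{-2\tau}\cosh2G_l$. The latter factor has mean $1$ and second moment $\cosh4\tau$. The final trace $\nu$ has variance $\cosh^n(4T'/n)-1$, which tends to $0$. The expected fidelity is

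$$\Big(\mathbb E_{\mathbb Q}\Big[\tfrac12\big(\nu+\sqrt{\nu^2-e^{-4T'}}\big)\Big]\Big)^N\longrightarrow f(T')^N\qquad(n\to\infty).$$

Now fix $n$. At each of the finitely many rotation times, insert a slot of length $\delta$. Perform the rotations there by constant controls of size $O(1/\delta)$, ignoring the record in the slot. In the rotating frame, (2) has coefficients bounded independently of $\delta$. The propagator over a slot thus differs from the ideal rotation by $O(\sqrt\delta)$ in conditional $L^2(\mathbb Q)$, uniformly in the angles. The expected fidelity therefore converges to its ideal value as $\delta\to0$.

For small $\delta$ the protocol ends before $T$. We then switch off the controls, which preserves the expected fidelity. Let $\delta\to0$, then $n\to\infty$, then $T'\uparrow T$. ∎

### B. Cutoff

**Theorem 1.** *Fix $J\ge1$ and consider (1)–(3), started from the maximally mixed state. As $N\to\infty$, the following hold.*

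- ***Cutoff profile.*** *For every $s\in\mathbb R$,*
$$\lim F_N\big(\tfrac14\log N+s\big)=\lim\Lambda_N\big(\tfrac14\log N+s\big)=\exp\big(-\tfrac14e^{-4s}\big).$$
*Moreover, $\sup_{T\ge0}|\Lambda_N(T)-f(T)^N|\to0$.*

- ***Error after the cutoff.*** *For every $c\in(\frac14,\frac12)$, both $1-F_N(c\log N)$ and $1-\Lambda_N(c\log N)$ equal $N^{1-4c+o(1)}$.*

*Proof.* We have $1-f(T)=\frac14e^{-4T}+O(e^{-8T})$, so Proposition 2 gives the required lower bounds on the fidelities. For the upper bounds, take an arbitrary strategy for each $N$ and put $a=\sqrt Ne^{-2T}$.

*Cutoff profile.* Let $T=\frac14\log N+s$, so that $a=e^{-2s}$. By Proposition 1 and the central limit theorem for $\Sigma^0$, the probability measures $I\mapsto\mathbb E\langle\mathbf 1_I(\Sigma)\rangle$ converge weakly to the law of $G\sim\mathcal N(a,1)$.

Fix $L>0$ and let $\Pi=\mathbf 1_{[-L,\infty)}(\Sigma)$. Apply (9) to $\Pi\Psi_T$ with $\beta=a/2$, and bound the operator norm of $(\mathbf 1-\Pi)\Psi_T$ by its Hilbert–Schmidt norm. This gives

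$$\|\Psi_T\|\le\big\langle\Pi\,e^{a^2/8-a\Sigma/2}\big\rangle^{1/2}+\langle\mathbf 1-\Pi\rangle^{1/2}.$$

Both functions of $\Sigma$ on the right are bounded and have a single discontinuity. By (4), Minkowski's inequality and weak convergence,

$$\limsup_N\big(\mathbb E\lambda_{\max}(\rho_T)\big)^{1/2}\le\big(\mathbb Ee^{a^2/8-aG/2}\big)^{1/2}+\mathbb P(G<-L)^{1/2}.$$

Since $\mathbb Ee^{a^2/8-aG/2}=e^{-a^2/4}$, letting $L\to\infty$ proves the limit.

As functions of $s$, both $\Lambda_N$ and $f^N$ are nondecreasing with values in $[0,1]$. They converge pointwise to the same continuous distribution function, so they converge uniformly.

*Error after the cutoff.* Let $T=c\log N$, so that $a=N^{1/2-2c}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put

$$L=3\sqrt{\log N},\qquad g(x)=e^{x-1/2}\chi(x/L).$$

The function $g$ and its first five derivatives have supremum and $L^1$ norms at most $N^{o(1)}$. Hence $\int|\hat g(\theta)|(1+|\theta|)^3d\theta\le N^{o(1)}$. Fourier inversion and (8) give

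$$\mathbb E\langle g(\Sigma)\rangle\ge\mathbb Eg(\Sigma^0)-N^{-1/2+o(1)}.$$

A direct computation gives

$$\mathbb Ee^{\Sigma^0}=\big(\cosh N^{-1/2}+e^{-2T}\sinh N^{-1/2}\big)^N=e^{1/2+a+O(1/N)},$$

and likewise $\mathbb Ee^{2\Sigma^0}=O(1)$. By Hoeffding's inequality, $\mathbb P(|\Sigma^0|>L)\le2e^{-(L-1)^2/2}$. By Cauchy–Schwarz, the truncation $\chi$ therefore costs $O(1/N)$. Since $c<\frac12$, we obtain $\mathbb E\langle g(\Sigma)\rangle\ge1+a/2$ for large $N$.

Choose a rank-one unit vector $\Phi$ with $|\langle\Phi,\Psi_T\rangle|^2=\lambda_{\max}(\rho_T)$. Lemma 5 with $\beta=1$ gives $\langle\Phi,g(\Sigma)\Phi\rangle\le1$. The projections onto $\Phi$ and $\Psi_T$ differ by $2\sqrt{1-\lambda_{\max}(\rho_T)}$ in trace norm. Hence

$$a/2\le2\|g\|_\infty\,\mathbb E\sqrt{1-\lambda_{\max}(\rho_T)}.$$

Jensen's inequality yields $1-\mathbb E\lambda_{\max}(\rho_T)\ge a^2N^{-o(1)}=N^{1-4c-o(1)}$. ∎

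**Remark 1.** Suppose that a family of stabilizing feedbacks satisfies $1-\mathbb E\operatorname{tr}(\rho_t\rho^\star)\le C_0Ne^{-\lambda t}$ for all $N$ and $t$. Taking $t=\frac14\log N$ shows that $\lambda\le4$. This limits any $N$-body extension of the stabilization theorem of [1].

**Remark 2.** For one qubit, the best protocol changes when the goal is a hitting time [14]. For the register, early stopping cannot improve the leading term $\frac14\log N$. Indeed, Doob's inequality gives $\mathbb P(\sup_{t\le T}\lambda_{\max}(\rho_t)\ge p)\le\Lambda_N(T)/p$.

**Remark 3.** Some restriction on the Hamiltonian is necessary. Suppose that instantaneous permutations of the computational basis are allowed, as in [15]. Measure for one unit of time, apply a permutation $\pi$, and measure for another unit. Then decode the initial string and flip the qubits to the target. With $d$ the Hamming distance, the union–Bhattacharyya bound on the error is

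$$2^{-N}\sum_{x\ne x'}e^{-2d(x,x')-2d(\pi x,\pi x')}.$$

Its average over $\pi$ is at most $((1+e^{-2})^2/2)^N<0.65^N$. So time $2$ suffices with such collective operations.

### C. A bound for all $N$ and $T$

Well before the cutoff, $f(T)^N$ is very small and an additive error says little. For equal couplings there is a multiplicative bound.

**Theorem 2.** *Suppose that $J_{lj}(t)=J$ for all $l\ne j$ and all $t$, and that the initial state is maximally mixed. For all local controls $h_l$ as in (1), all $N\ge1$ and all $T\ge0$,*

$$\mathbb E\,\lambda_{\max}(\rho_T)\le2^{J/2}e^{JT}f(T)^N.$$

*Proof.* We write $X_T$ as an average of product matrices. Let $B$ be a Brownian motion independent of the records under $\mathbb Q$. Choose $\kappa\in\mathbb C$ with $\kappa^2=-\mathrm iJ/N$, and fix $T'>T$. For $0\ne A\in\mathcal M$ and $t\le T$, define

$$n=\|A\|_2^2,\quad w=4e^{-4(T'-t)}|\det A|^2,\quad r=\sqrt{n^2-w},\quad v=\frac{n+r}2,\quad m=\frac{\langle A,ZA\rangle}r.$$

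Since $\langle A,ZA\rangle^2\le n^2-4|\det A|^2$, we have

$$|m|\le1,\qquad r\ge n\sqrt{1-e^{-4(T'-t)}},\qquad v\ge\|A\|^2.\tag{10}$$

In this proof only, let $A_l(0)=\mathbf 1/\sqrt2$ and

$$dA_l=\big(-\mathrm i\tilde h_l-\tfrac12\big)A_l\,dt+ZA_l\,dY^l+\kappa(Z-m_l)A_l\,dB,$$

where $m_l=m(t,A_l)$ and $\tilde h_l=h_l+\frac JN\sum_{j\ne l}m_j(Z-m_l/2)$. The coefficients are locally Lipschitz, and they act on $A_l$ through bounded matrices. So the solution exists on $[0,T]$, never vanishes, and has all moments.

The Itô cross terms of $\mathbf A=\bigotimes_lA_l$ restore the interaction, because

$$\sum_l\tilde h_l+\frac JN\sum_{l<j}(Z_l-m_l)(Z_j-m_j)=H.$$

Thus $\mathbf A$ solves (2) with one additional $dB$ term. It follows that $X^{-1}\mathbf A-\mathbf 1$ is a square-integrable stochastic integral against $B$. Its conditional mean given the records vanishes, so $X_T=\mathbb E_{\mathbb Q}[\mathbf A_T\mid Y]$. By (4), Jensen's inequality and (10),

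$$\mathbb E\,\lambda_{\max}(\rho_T)\le\mathbb E_{\mathbb Q}\prod_lv_l(T),\qquad v_l(t)=v(t,A_l(t)).\tag{11}$$

We drop the index $l$. Using $\operatorname{Re}\kappa^2=0$, Itô's formula gives

$$dn=|\kappa|^2\big((1+m^2)n-2m^2r\big)dt+2mr\,dY-2m(n-r)\operatorname{Re}\kappa\;dB,$$

$$dw=4|\kappa|^2m^2w\,dt-4mw\operatorname{Re}\kappa\;dB.$$

Write $\dot n$ for the drift of $n$. From $r^2=n^2-w$ we get

$$dr=\frac{n\dot n-2(1+|\kappa|^2)m^2w}r\,dt+2mn\,dY+2m(n-r)\operatorname{Re}\kappa\;dB.$$

The centering $m$ was chosen so that the $dB$ terms cancel in $v$. Using $w=2v(n-r)$, we find

$$dv=\frac{|\kappa|^2(1-m^2)nv-m^2w}r\,dt+2mv\,dY.$$

The processes $v_l$ therefore have orthogonal martingale parts. By (10), the drift of $\prod_lv_l$ is at most $J(1-e^{-4(T-t)})^{-1/2}\prod_lv_l$. Moreover $v_l(0)=f(T')$, and

$$\int_0^T\frac{ds}{\sqrt{1-e^{-4s}}}=T+\tfrac12\log\big(1+\sqrt{1-e^{-4T}}\big)\le T+\tfrac12\log2.$$

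Gronwall's lemma bounds (11) by $2^{J/2}e^{JT}f(T')^N$. Let $T'\downarrow T$. ∎

## VI. Conclusions

From the maximally mixed state, the monitored Ising register of [1] has an optimal preparation time of $\frac14\log N+O(1)$, with an explicit Gumbel profile. Single-qubit feedback combined with mean-field Ising couplings cannot improve this profile.

Three questions remain open. The protocol of Proposition 2 uses amplitudes that are not bounded uniformly in $N$; under such a bound the speed limit still holds, but we do not determine the optimal time. The error exponent is established only for $c<\frac12$. Finally, Lemma 1 relies on the interaction being built from the measured observables, so other interactions need a different argument.
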